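# A Short Proof of the Convergence Rate for Conditional Kernel Means

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized estimator of a conditional kernel mean is a basic component of kernel Bayesian inference. Fukumizu [5] proved that it converges at a given point with rate $n^{-b/(4b+1)}$, assuming a range condition and eigenvalue decay of order $b$ for the covariance operator. This article gives a short, self-contained proof of that theorem. The estimator is written as a weighted sample, and the linear equation defining the weights is squared. The resulting identity has three nonnegative terms, one controlling the variance and the other two the bias. No spectral decomposition, population version of the estimator, or exponential inequality is needed. The argument also removes the eigenvalue assumption, and yields the faster rate $n^{-1/3}$ with a smaller regularization constant.

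## 1 Introduction

A conditional distribution can be represented by its mean feature vector in a reproducing kernel Hilbert space (RKHS). This *conditional kernel mean* is estimated from a joint sample by a regularized inversion [15], on which the kernel versions of the sum, product, and Bayes' rules are built [6]. The estimator can also be viewed as vector-valued ridge regression [7].

The new result of Fukumizu's chapter [5], Theorem 1.3.2 there, is a convergence rate for this estimator at a given conditioning point. Its proof compares the estimator with a regularized population version, and then compares the latter with the target. The regression analyses in [10, 13, 14] follow the same plan.

The present article reaches the theorem directly from the sample weights. Its starting point is that, once the conditioning variables are observed, the estimator is a sum of independent vectors with known coefficients. Section 2 fixes the setting, and Sect. 3 states the results and relates them to earlier work. The complete proof, which invokes no result from the references, is in the appendix.

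## 2 Kernel Means of Conditional Distributions

### 2.1 Preliminary: Kernels and Covariance Operators

Let $(X,Y)$ take values in $\mathscr X\times\mathscr Y$, and let $(X_i,Y_i)_{i=1}^n$ be independent copies of it. Let $k_{\mathscr X}$ and $k_{\mathscr Y}$ be measurable positive definite kernels with separable RKHSs $\mathscr H_{\mathscr X}$ and $\mathscr H_{\mathscr Y}$. Write
$$\psi(x)=k_{\mathscr X}(\cdot,x),\qquad \phi(y)=k_{\mathscr Y}(\cdot,y).$$
A tensor $f\otimes g$ has norm $\|f\|\|g\|$ and acts as the operator $u\mapsto\langle g,u\rangle f$. Under this identification the tensor norm is the Hilbert–Schmidt norm $\|\cdot\|_{HS}$, which dominates the operator norm. The covariance operators we need are
$$C_{YY}=E[\phi(Y)\otimes\phi(Y)],\qquad \widehat C_{YY}=\frac1n\sum_{i=1}^n\phi(Y_i)\otimes\phi(Y_i),\qquad \widehat C_{XY}=\frac1n\sum_{i=1}^n\psi(X_i)\otimes\phi(Y_i).$$
The first two are self-adjoint and positive semidefinite.

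### 2.2 Conditional Kernel Mean and Its Estimator

To give conditioning on a single point a meaning, fix a version $P(dx|y)$ of the conditional distribution. The conditional kernel mean and its estimator, with regularization constant $\varepsilon>0$, are
$$m(y)=\int\psi(x)\,P(dx|y),\qquad \widehat m_\varepsilon(y)=\widehat C_{XY}(\widehat C_{YY}+\varepsilon I)^{-1}\phi(y).$$
For an independent copy $(\tilde X,\tilde Y)$ of $(X,Y)$, put
$$\Theta(y,y')=E[k_{\mathscr X}(X,\tilde X)\mid Y=y,\tilde Y=y']=\iint k_{\mathscr X}(x,x')\,P(dx|y)P(dx'|y').$$
The range condition of [5] is¹
$$\Theta=(C_{YY}\otimes C_{YY})\Psi\quad\text{for some }\Psi\in\mathscr H_{\mathscr Y}\otimes\mathscr H_{\mathscr Y}.\tag{R}$$
Since $k_{\mathscr X}(x,x')=\langle\psi(x),\psi(x')\rangle$, we have $\Theta(y,y')=\langle m(y),m(y')\rangle$. Taking the inner product of (R) with $\phi(y)\otimes\phi(y')$ therefore gives
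$$\langle m(y),m(y')\rangle=\big\langle\Psi,\;C_{YY}\phi(y)\otimes C_{YY}\phi(y')\big\rangle\qquad(y,y'\in\mathscr Y).\tag{1}$$

> ¹ As in [5], this is an identity between functions in an RKHS. If it is assumed only almost everywhere, the results hold for almost every $y_0$. Indeed, both sides of Eq. (1) are continuous in the pairs $(m(y),\phi(y))$ and $(m(y'),\phi(y'))$. They thus agree whenever both pairs lie in the support of the law of $(m(Y),\phi(Y))$, and $\mathscr Y$ can be restricted to the corresponding set of probability one.

## 3 Convergence of the Estimator

### 3.1 Convergence Rate and Mean Squared Error

The theorem to be proved is the following. Boundedness of the kernels is imposed in [5] through its Lemma 1.5.1, and we include it in the statement.

**Theorem 3.1** ([5, Theorem 1.3.2]) *Let the kernels be bounded and let* (R) *hold. Suppose that the positive eigenvalues of $C_{YY}$, in decreasing order, satisfy $\lambda_\ell\le\beta\ell^{-b}$ for some $\beta>0$ and $1<b<\infty$. Then, for every $y_0\in\mathscr Y$, the choice $\varepsilon_n=n^{-b/(4b+1)}$ gives*
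$$\|\widehat m_{\varepsilon_n}(y_0)-m(y_0)\|=O_p\big(n^{-b/(4b+1)}\big)\qquad(n\to\infty).$$

Our argument uses boundedness only through the existence of $m$ and of finite constants $\sigma,\tau\ge0$ with
$$E\big[\|\psi(X)-m(Y)\|^2\,\big|\,Y\big]\le\sigma^2\ \text{ a.s.},\qquad E[k_{\mathscr Y}(Y,Y)^2]\le\tau^2.\tag{M}$$
For bounded kernels one can take $\sigma^2=\sup_xk_{\mathscr X}(x,x)$ and $\tau=\sup_yk_{\mathscr Y}(y,y)$. We prove a finite-sample inequality.

**Theorem 3.2** *Under* (R) *and* (M), *for all $n\ge1$, $\varepsilon>0$, and $y_0\in\mathscr Y$,*
$$E\|\widehat m_\varepsilon(y_0)-m(y_0)\|^2\le k_{\mathscr Y}(y_0,y_0)\left\{\frac{\sigma^2}{2n\varepsilon}+\|\Psi\|\Big(\varepsilon^2+\frac{\tau^2}{n}\Big)\right\}.\tag{2}$$

The proof is given in the appendix. Theorem 3.1 follows at once. If $\varepsilon_n\ge n^{-1/3}$, then $1/(n\varepsilon_n)$ and $1/n$ are both at most $\varepsilon_n^2$, so Eq. (2) and Markov's inequality give
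$$\|\widehat m_{\varepsilon_n}(y_0)-m(y_0)\|=O_p(\varepsilon_n).$$
This applies to $\varepsilon_n=n^{-b/(4b+1)}$, because $b/(4b+1)<1/3$. The eigenvalues play no role. The choice $\varepsilon_n=n^{-1/3}$ gives the rate $n^{-1/3}$, whereas the exponent in Theorem 3.1 is always below $1/4$.

### 3.2 Discussions

**Earlier proofs.** The proof in [5] combines a resolvent identity, Baker's factorization of the cross-covariance operator [1], two applications of a Bernstein inequality, and a bound on the effective dimension from [4]. It then treats the approximation error by an eigenfunction expansion in the tensor product space.

The simplest alternative known to us is the method of Smale and Zhou [14]. For a scalar regression function in the range of the covariance operator, it gives an RKHS-norm error of order $\varepsilon+1/(\varepsilon\sqrt n)$. This is $O(\varepsilon)$ when $\varepsilon\ge n^{-1/4}$, so it already suggests that the eigenvalue assumption is dispensable. Vector-valued extensions and refinements are developed in [10–13], under source conditions in the Hilbert–Schmidt class.

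Deriving Theorem 3.1 by that method takes three steps. One first constructs from (R) an operator $D$ with $m(y)=DC_{YY}\phi(y)$. One then introduces the regularized population solution and bounds its error, allowing for the fact that (R) makes only $D^*D$ Hilbert–Schmidt. Finally one compares the empirical and population solutions. The proof below constructs neither $D$ nor the population solution, and its only probabilistic tool is the formula for the variance of an independent sum. It also replaces the term $1/(\varepsilon\sqrt n)$ by $1/\sqrt{n\varepsilon}$ at a fixed point.

**Sources of the ideas.** The closest argument is that of Tuo and Zou [16, Lemma 1]. They express the bias and variance of a linear functional of scalar ridge regression through the residual of a noiseless fit, which is the vector $\varepsilon h$ in our appendix. Their rates are then obtained for Sobolev spaces by comparing empirical and $L^2$ norms. Related identities for the weights occur in the study of Gaussian process posterior variances [8, 17].

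Conditioning on the design is classical (see, e.g., [9]), and replacing a covariance operator by its empirical version in a source condition is standard in regularization theory [2]. Evaluating a squared bias through $\Theta$ is taken from [5]. The contribution here is to combine these devices so that the single identity (4) suffices. We are not aware of an earlier statement of Eq. (2) under (R).

The next two examples concern the scope of the theorems and are not used in the proof.

**Boundedness cannot simply be omitted.** Existence of the covariance operators alone does not imply the conclusion of Theorem 3.1. Take linear kernels on $\mathbb R$. Let $Y\ge1$ satisfy $\Pr(Y^2>t)=t^{-8/7}$ for $t\ge1$, and let $X=SY$, where $S$ is an independent standard normal variable. Then $EX^2=EY^2=8$ and $m=0$. Condition (R) holds with $\Psi=0$, and $C_{YY}$ has rank one. We have
$$\widehat m_{\varepsilon_n}(1)=\frac{n^{-1}\sum_iS_iY_i^2}{n^{-1}\sum_iY_i^2+\varepsilon_n},$$
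and the denominator tends to $8$ almost surely. Given the $Y_i$, the numerator is centered normal with standard deviation at least $n^{-1}\max_iY_i^2$. This last quantity exceeds $n^{-1/8}$ with probability $1-(1-1/n)^n\ge1-e^{-1}$. Since $b/(4b+1)>1/5$, the asserted rate fails.

**The exponent $1/3$ is optimal for uniform bounds.** We use the standard two-point argument, in a form similar to [3]. Take linear kernels on $\mathscr X=\{-1,1\}$ and $\mathscr Y=\{0,1\}$, put $p=n^{-1/3}$, and define
$$P_j(Y=1)=p,\qquad P_j(X=x\mid Y=y)=\tfrac12(1+jpxy)\qquad(j=0,1).$$
Then $C_{YY}=p$ and $m(y)=jpy$, so (R) and (M) hold with $\|\Psi\|\le1$ and $\sigma=\tau=1$. The likelihood ratio $L=\prod_i(1+pX_iY_i)$ satisfies $E_0L^2=(1+p^3)^n\le e$. Hence every estimator $T$ of $m(1)$ satisfies
$$p\le E_1|T-p|+E_0[L|T|]\le\{E_1(T-p)^2\}^{1/2}+\sqrt e\,\{E_0T^2\}^{1/2}.$$
Its mean squared error is thus at least $n^{-2/3}/(1+\sqrt e)^2$ under one of the two laws. Both laws satisfy the eigenvalue condition with $\beta=1$ and every $b$, so that condition cannot improve the worst-case order.

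## 4 Conclusions

The convergence theorem of [5] follows from one identity for the sample weights and two variance computations. The proof gives an explicit mean squared error bound under weaker assumptions, and shows that the same estimator attains the rate $n^{-1/3}$ at every fixed point.

## Appendix: Proof of Theorem 3.2

Write $C=C_{YY}$, $\widehat C=\widehat C_{YY}$, and $k_0=k_{\mathscr Y}(y_0,y_0)$. Define
$$h=(\widehat C+\varepsilon I)^{-1}\phi(y_0),\qquad w_i=h(Y_i)/n.$$
These depend only on $\mathbf Y=(Y_1,\dots,Y_n)$, and by definition
$$\widehat m_\varepsilon(y_0)=\sum_iw_i\psi(X_i),\qquad \widehat Ch=\sum_iw_i\phi(Y_i),\qquad \phi(y_0)=\widehat Ch+\varepsilon h.\tag{3}$$
Take the squared norm of the last equation. As $\langle\widehat Ch,h\rangle=\sum_iw_ih(Y_i)=n\sum_iw_i^2$, we obtain
$$k_0=\|\widehat Ch\|^2+2n\varepsilon\sum_iw_i^2+\|\varepsilon h\|^2.\tag{4}$$

*Variance.* Put $\xi_i=\psi(X_i)-m(Y_i)$ and $B=m(y_0)-\sum_iw_im(Y_i)$, so that
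$$\widehat m_\varepsilon(y_0)-m(y_0)=\sum_iw_i\xi_i-B.$$
Given $\mathbf Y$, the $w_i$ and $B$ are fixed, while the $\xi_i$ are independent and centered. All cross terms therefore have conditional mean zero, and (M) and the middle term of Eq. (4) give
$$E\big[\|\widehat m_\varepsilon(y_0)-m(y_0)\|^2\,\big|\,\mathbf Y\big]\le\sigma^2\sum_iw_i^2+\|B\|^2\le\frac{k_0\sigma^2}{2n\varepsilon}+\|B\|^2.\tag{5}$$

*Bias.* By Eq. (3), $\varepsilon h=\phi(y_0)-\sum_iw_i\phi(Y_i)$. This is the linear combination defining $B$, with $\phi$ in place of $m$. Expanding $\langle B,B\rangle$ and applying Eq. (1) to each term thus gives
$$\|B\|^2=\langle\Psi,\;\varepsilon Ch\otimes\varepsilon Ch\rangle\le\|\Psi\|\,\|\varepsilon Ch\|^2.$$
Now write $C=\widehat C+(C-\widehat C)$. The Cauchy–Schwarz inequality in $\mathbb R^2$ and the two outer terms of Eq. (4) yield
$$\|B\|^2\le\|\Psi\|\Big(\varepsilon\|\widehat Ch\|+\|C-\widehat C\|_{HS}\|\varepsilon h\|\Big)^2\le k_0\|\Psi\|\Big(\varepsilon^2+\|C-\widehat C\|_{HS}^2\Big).\tag{6}$$

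Finally, $\widehat C$ is the average of $n$ independent copies of $\phi(Y)\otimes\phi(Y)$, which has mean $C$ and norm $k_{\mathscr Y}(Y,Y)$. Hence $E\|C-\widehat C\|_{HS}^2\le\tau^2/n$. Substituting Eq. (6) into Eq. (5) and taking expectations proves Eq. (2). □

*Remark.* Although Theorem 3.1 concerns a fixed point, the same identities give its rate uniformly in $y_0$. The operator $N=n^{-1}\sum_i\xi_i\otimes\phi(Y_i)$ is an average of independent centered terms, so $E\|N\|_{HS}^2\le\sigma^2\tau/n$. Since $\sum_iw_i\xi_i=Nh$, Eqs. (4) and (6) give, for all $y_0$ simultaneously,
$$\|\widehat m_\varepsilon(y_0)-m(y_0)\|\le k_0^{1/2}\Big\{\varepsilon^{-1}\|N\|_{HS}+\|\Psi\|^{1/2}\big(\varepsilon+\|C-\widehat C\|_{HS}\big)\Big\}.$$
The expression in braces does not depend on $y_0$. It is $O_p(\varepsilon_n)$ whenever $\varepsilon=\varepsilon_n\ge n^{-1/4}$, which includes the choice in Theorem 3.1.
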